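# Frozen in the Mirror: What Sign Flips Are Worth

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous sparsification with the parameterization $m\odot w$ cannot change the sign of a weight whose two factors start balanced. This restriction separates the method spred from its successor PILoT. We ask whether additional neurons can compensate for it. For convex losses, frozen random signs are exactly equivalent in distribution to deleting a random half of the features. In two-layer networks, this halving recurs in every Hermite degree. For a single-neuron teacher in high dimension, $M$ neurons with frozen signs capture the degrees up to $(1+o(1))\log_2M$ and no more. The lower bound allows arbitrary activations, biases and weight magnitudes. For a ReLU teacher, the optimal squared error is asymptotic to $(3\sqrt2\,\pi^{3/2})^{-1}(\log_2M)^{-3/2}$. The rate stays logarithmic if each neuron may flip any fixed fraction below one half of its signs. PILoT reaches zero error with one neuron.

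## 1 Introduction

Sparsification methods usually start from a network much larger than the one they return. The surplus gives training many candidate neurons to select from, and one may hope that it also makes up for restrictions of the optimizer.

One such restriction arises when the weights are written as $x=m\odot w$ and trained with weight decay, as in spred (Ziyin & Wang, 2023). Jacobs & Burkholz (2025) observe that gradient flow preserves all signs under the balanced initialization $m_0^2=w_0^2$. Their method PILoT starts from $m_0^2-w_0^2>0$, which lets weights cross zero. They illustrate the difference in linear regression, where one wrong sign excludes the ground truth.

In a wide network the matter is less clear. Different neurons have different wrong signs, and several neurons might jointly imitate one with the right signs. We therefore ask: **how many neurons does it take to replace sign flips?**

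For a single ReLU teacher in high dimension, squared error $\epsilon$ takes $\exp(\Theta(\epsilon^{-2/3}))$ neurons, and we determine the constant in the exponent.

**Contributions.**

- For convex losses, spred solves the LASSO on a uniformly random subset of the features, exactly in distribution (Theorem 2.1).
- In two-layer networks, each doubling of the number of neurons gains one Hermite degree. We prove matching bounds, and the lower bound needs no assumption on norms or activations (Theorems 2.2–2.4).
- The fraction of signs that must flip has a threshold at one half (Theorem 2.4).
- PILoT learns the ReLU teacher with a single neuron (Theorem 3.1).

### 1.1 Related work

**Signs in sparse training.** Gadhikar & Burkholz (2024) and Gadhikar et al. (2025) prove that wrong initial signs can prevent a one-neuron student from learning. Sakai & Ichikawa (2026) study the persistence of initial signs in ordinary training. To our knowledge, the cost of such persistence in neurons has not been determined.

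**Random features.** If the first layer is fixed, a single ReLU is hard to approximate (Yehudai & Shamir, 2019), and each polynomial degree costs a factor of the dimension in width (Ghorbani et al., 2021). Ferre' et al. (2026) prove lower bounds for selecting among fixed random neurons. We fix only the signs, so neurons can reach constant correlation with the teacher and can be tuned to cancel each other. The cost per degree then falls to a factor of two.

**Sign constraints.** Prescribed signs halve the capacity of a perceptron (Amit et al., 1989). For nondegenerate strictly convex quadratics, the correspondence between orthants and supports behind Theorem 2.1 follows from the theory of unique sink orientations (Stickney & Watson, 1978; Szabó & Welzl, 2001). Our new step is to iterate it through the factors of a tensor, which handles a non-convex problem.

**Proof techniques.** We count sign patterns with Warren's theorem, in the manner of Alon et al. (1985). The upper bound uses Maurey's sampling argument (see Barron, 1993).

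## 2 Trading signs for neurons

**Outline.** We first treat convex losses, where the effect of frozen signs is exact. Applying that effect repeatedly gives the lower bound for networks, which a random construction then matches.

**Optimization problem.** Gradient flow on $f(m\odot w)+\alpha_t(\|m\|^2+\|w\|^2)$ reads
$$\dot m=-w\odot\nabla f(x)-2\alpha_tm,\qquad \dot w=-m\odot\nabla f(x)-2\alpha_tw,\qquad x=m\odot w.\tag{1}$$
Following Jacobs & Burkholz (2025), we use the name spred for constant $\alpha$ and the balanced start $w_0=s\odot m_0$, where $m_0>0$ and $s\in\{\pm1\}^n$.

If $w=s\odot m$, the gradient in $w$ is $s$ times the gradient in $m$, for every loss. Hence $x=s\odot m^2$ stays in the orthant
$$O_s=\{x:s_ix_i\ge0\text{ for all }i\}.$$
This remains true for SGD with any learning rate, mini-batches and momentum.

**Frozen signs act as a random mask.** Let $V_U$ denote the space of vectors supported on $U\subseteq[n]$.

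**Theorem 2.1.** *Let $f$ be convex and bounded below, with locally Lipschitz gradient. Let $\alpha>0$ and $G=f+2\alpha\|\cdot\|_1$. Draw $s\in\{\pm1\}^n$ and $U\subseteq[n]$ uniformly. Then the spred flow satisfies*
$$\lim_{t\to\infty}G(x_t)=\min_{O_s}G\ \overset{\rm law}{=}\ \min_{V_U}G.$$
*If $G$ has a unique minimizer $x^U$ on every $V_U$, then $x_t$ converges and its limit has the law of $x^U$.*

**Proof.** See Appendix A. We show that a) every point is optimal on as many orthants as coordinate subspaces, and b) the flow minimizes $G$ on its orthant.

The uniqueness assumption holds almost surely for least squares with a design that has a density, even if it is underdetermined (Tibshirani, 2013).

**Two-layer networks.** Let $z\sim N(0,I_n)$, and let $\theta\in\mathbb R^n$ have $d$ nonzero entries, each equal to $\pm d^{-1/2}$. The teacher is
$$y(z)=\phi(\langle\theta,z\rangle),\qquad \phi=\sum_{k\ge0}\phi_kh_k,\qquad \tau(K)=\sum_{k>K}\phi_k^2,$$
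where the $h_k$ are the orthonormal Hermite polynomials. Norms of functions are Gaussian $L_2$ norms, and $\|\phi\|<\infty$.

The student starts with $N$ neurons. Their input signs $s_j\in\{\pm1\}^n$ and output signs $\rho_j$ are independent and uniform. Training and pruning leave a network
$$F(z)=c_0+\sum_{j\in J}c_j\big(\langle x_j,z\rangle+b_j\big)_+,\qquad J\subseteq[N],\quad |J|\le M\le N.\tag{2}$$
Call $x_j$ *$p$-admissible* if $s_{ji}x_{ji}<0$ for at most $pd$ indices $i\in\operatorname{supp}\theta$. Let $\mathcal E_M(p)$ be the infimum of $\|y-F\|^2$ over networks (2) with $p$-admissible $x_j$ and $\rho_jc_j\ge0$. The set $J$, the flipped entries and all weights may depend on the signs. Every iterate of spred is $0$-admissible, also after pruning.

**Angles do not suffice.** With frozen signs, the squared cosine between $x_j$ and $\theta$ is at most about $1/2$. For general activations this gives no lower bound, because neurons can cancel. Take $u\perp\theta$ and distinct, arbitrarily small $t_0,\dots,t_k$. By polynomial interpolation, $\theta^{\otimes k}$ lies in the span of the tensors $(u+t_j\theta)^{\otimes k}$. Thus $k+1$ neurons almost orthogonal to $\theta$ can reproduce degree $k$ exactly. Our main result shows that random signs rule out any such shortcut.

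**One halving per degree.** Let $H$ be the binary entropy in bits, and put
$$\eta=\frac{3M\log_2(22d)+\log_2N}{d}.$$

**Theorem 2.2.** *Let $0\le p<\frac12\le q<1$ satisfy $H(p)+H(q)+\eta\le1$. With probability at least $1-d^{-M}$,*
$$\Big\|y-c_0-\sum_{j\in J}g_j(\langle x_j,\cdot\rangle)\Big\|^2\ \ge\ \sum_{k\ge1}\phi_k^2\,(1-Mq^k)_+$$
*holds simultaneously for all $\phi$ and $c_0$, all $|J|\le M$, all $p$-admissible $x_j$, and all functions $g_j$ that make the summands square integrable.*

**Proof.** See Appendix B.1. We a) slice the degree-$k$ error into $d$ least squares problems with sign constraints, b) show that their solutions use on average at most a fraction $q$ of the neurons, and c) induct on $k$.

For $p=0$ and $\eta\to0$, we may take $q\to1/2$.

**Optimality.** ReLU students attain this bound.

**Theorem 2.3.** *Let $1\le K\le\sqrt d$ be an integer and let $\delta\in(0,1)$. With probability at least $1-\delta$, some network (2) that flips no sign satisfies*
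$$\|y-F\|\le\sqrt{\tau(K)}+8K\|\phi\|\sqrt{\frac{1/d+2^K/M}{\delta}}.$$

**Proof.** See Appendix B.2. Each neuron keeps the coordinates on which it agrees with $\theta$, or with $-\theta$. Rescaling degree $k$ by $2^k$ compensates for the missing coordinates on average.

Together, the two theorems give the rate of exchange between signs and neurons.

**Theorem 2.4.** *Let $M\to\infty$ with $M\log d+\log N=o(d)$. The following statements hold with probability tending to one.*

*a) For fixed $\phi$ and $\epsilon\in(0,1)$,*
$$(1-o(1))\,\tau\big((1+\epsilon)\log_2M\big)\le\mathcal E_M(0)\le(1+o(1))\,\tau\big((1-\epsilon)\log_2M\big)+M^{-\epsilon/2}.$$

*b) For the ReLU teacher $\phi(t)=t_+$,*
$$\mathcal E_M(0)=\frac{1+o(1)}{3\sqrt2\,\pi^{3/2}}\,(\log_2M)^{-3/2}.$$

*c) For the ReLU teacher and fixed $p$, we have $\mathcal E_M(p)=\Theta_p\big((\log M)^{-3/2}\big)$ if $p<1/2$, and $\mathcal E_M(p)=0$ if $p>1/2$.*

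**Proof.** See Appendix B.3.

**Limitations.** The initial width may be as large as $e^{o(d)}$, but Theorem 2.4 requires $o(d/\log d)$ surviving neurons. For larger $M$ we only give a bound that depends on the norm, in Eq. (3) below.

**Take away.** With frozen signs, halving the squared error on a ReLU teacher requires raising the number of neurons to the power $2^{2/3}$.

## 3 The algorithms: spred and PILoT

**Spred.** Theorem 2.2 concerns all networks that spred can reach. It therefore holds for any amount of data, any training time and any regularization schedule.

For larger $M$, the standard correlation argument still applies. By Hoeffding's inequality, with probability at least $1-2Ne^{-d/8}$, every $s_j$ agrees with $\theta$ in sign on between $d/4$ and $3d/4$ entries of the support. Then $\langle x_j,\theta\rangle^2\le\frac34\|x_j\|^2$ for all $0$-admissible $x_j$. The Hermite coefficients of positive degree of a 1-Lipschitz function are at most one in absolute value. With $B=\sum_j|c_j|\|x_j\|$, Bessel's inequality gives
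$$\|y-F\|^2\ge\sum_{k\ge1}\big(|\phi_k|-B(3/4)^{k/2}\big)_+^2.\tag{3}$$
For the ReLU teacher this is $\Omega((\log(2+B))^{-3/2})$, by Eq. (7) below. The logarithmic rate thus persists for all $M\le N\le e^{d/10}$, provided $B$ is polynomial in $M$.

**PILoT.** With an unbalanced start, one neuron with output weight fixed to one suffices.

**Theorem 3.1.** *Let $f(x)=\frac12\mathbb E(\langle x,z\rangle_+-\langle\theta,z\rangle_+)^2$. Let $\alpha_t\ge0$ be bounded, piecewise continuous and integrable. Suppose that $m_0>|w_0|$ entrywise and that $x_{0,i}\theta_i>0$ for some $i$. Then the flow (1) satisfies $x_t\to\theta$.*

**Proof.** See Appendix C. One correct sign keeps $x_t$ away from the direction $-\theta$, and a Lyapunov argument then gives convergence.

Random initial signs meet the hypothesis with probability $1-2^{-d}$.

## 4 Discussion

Frozen signs cost a factor of two in features for convex problems, and a factor of $2^k$ in neurons for Hermite degree $k$. Low degrees are therefore cheap and high accuracy is expensive. This makes the unbalanced initialization of PILoT a matter of expressive power as well as of optimization.

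Two questions remain open. We do not know whether Theorem 2.4 holds for $M\gg d$ without a norm bound, nor the sharp constant for $0<p<1/2$. Our lower bounds are also specific to two layers, since with an additional layer pruning alone can approximate the teacher (Burkholz, 2022).

## A Convex losses

**Lemma A.1.** *Let $f$ be convex and differentiable, and let $G=f+2\alpha\|\cdot\|_1$. For every $x$,*
$$\#\{s:x\in\operatorname{argmin}_{O_s}G\}=\#\{U:x\in\operatorname{argmin}_{V_U}G\}.$$

*Proof.* The directional derivative of $G$ splits as $G'(x;v)=\sum_iG'(x;v_ie_i)$. Hence $x$ minimizes $G$ on a product of intervals $\prod_iC_i$ if and only if each $x_i$ minimizes $G_i(t)=G(x+(t-x_i)e_i)$ on $C_i$.

Both counts are therefore products over $i$. On the left we choose $C_i$ among the two half-lines, and on the right among $\{0\}$ and $\mathbb R$. By convexity of $G_i$, the numbers of valid choices are:

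| Case | Half-lines | $\{0\}$ or $\mathbb R$ |
|---|---|---|
| $x_i\ne0$ minimizes $G_i$ on $\mathbb R$ | 1 | 1 |
| $x_i\ne0$ does not | 0 | 0 |
| $x_i=0$ minimizes $G_i$ on $\mathbb R$ | 2 | 2 |
| $x_i=0$ does not | 1 | 1 |

The two columns agree. $\square$

**Proof of Theorem 2.1.** All minima are attained, since $G$ is coercive. Suppose first that each $x^U$ is unique. By Lemma A.1, the convex set $\operatorname{argmin}_{O_s}G$ lies in the finite set $\{x^U\}_U$, so it is a single point $x^s$. The lemma then says that $x^s$ and $x^U$ have the same law. In general, apply this to $f+\epsilon\|\cdot\|^2$ and let $\epsilon\to0$. This gives equality in law of the minimal values.

Convergence follows by the usual entropy argument (Alvarez et al., 2004). Put $u=m^2$ and $\tilde G(u)=f(s\odot u)+2\alpha\sum_iu_i$. Eq. (1) gives $\dot u=-2u\odot\nabla\tilde G(u)$. So $\tilde G$ decreases, and $u$ stays positive and bounded. Let $u^*$ minimize $\tilde G$ on $u\ge0$. The function $\Lambda=\sum_i(u_i-u_i^*\log u_i)$ is bounded below, and
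$$\dot\Lambda=-2\langle\nabla\tilde G(u),u-u^*\rangle\le-2\big(\tilde G(u)-\tilde G(u^*)\big).$$
The optimality gap is thus integrable and nonincreasing, so it tends to zero. If the minimizer is unique, compactness gives $x_t\to x^s$. $\square$

## B Proofs for two-layer networks

Reflecting coordinates does not change the law of $z$ or of the signs, so we assume $\theta\ge0$. We use repeatedly that, for unit vectors $u,v$,
$$\mathbb E\,h_k(\langle u,z\rangle)\,h_l(\langle v,z\rangle)=\delta_{kl}\langle u,v\rangle^k.\tag{4}$$

### B.1 Lower bound

We need a version of the halving that survives when the loss is chosen after the signs. It relies on Theorem 3 of Warren (1968): *if $L\ge D$, then $L$ real polynomials of degree at most $\Delta$ in $D$ variables realize at most $(4e\Delta L/D)^D$ sign patterns in $\{\pm1\}^L$.*

For a positive definite $\ell\times\ell$ matrix $A$ and $u\in\mathbb R^\ell$, let $Q(\beta)=\beta^\top A\beta-2u^\top\beta$. For $U\subseteq[\ell]$, let $\beta^U$ minimize $Q$ on $V_U$, and define
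$$P_{U,j}(A,u)=\det(A_{UU})\cdot\begin{cases}\beta^U_j,&j\in U,\\(A\beta^U-u)_j,&j\notin U,\end{cases}$$
with the empty determinant equal to one. By Cramer's rule, these are polynomials of degree at most $\ell$ in the $D=\ell(\ell+3)/2$ free entries of $(A,u)$.

Call $(A,u)$ *generic* if no $P_{U,j}$ vanishes. For fixed $A$, each $P_{U,j}$ is a nonzero linear form in $u$, so the generic $u$ are dense.

For $\sigma\in\{\pm1\}^\ell$, let $U(\sigma)$ be the support of the minimizer of $Q$ on $O_\sigma$. Call a matrix with columns $\sigma^1,\dots,\sigma^d\in\{\pm1\}^\ell$ *bad* if, for some generic $(A,u)$,
$$\frac1d\sum_{i=1}^d|U(\sigma^i)|>q\ell.$$

**Lemma B.1.** *Assume the hypothesis of Theorem 2.2. With probability at least $1-d^{-M}$, no submatrix $(s_{ji})_{j\in J,\,i\in\operatorname{supp}\theta}$ with $1\le|J|\le M$ is within Hamming distance $p|J|d$ of a bad matrix.*

*Proof.* Let $(A,u)$ be generic. The gradient of $Q$ at its minimizer on $O_\sigma$ vanishes on the support of that minimizer. Hence the minimizer is $\beta^{U(\sigma)}$. Off the support, optimality gives $\sigma_j\partial_jQ\ge0$. By genericity,
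$$\sigma_j=\operatorname{sign}P_{U(\sigma),j}(A,u)\qquad\text{for all }j.\tag{5}$$

We now count the bad matrices with $\ell\le M$ rows. At most $2^{H(q)\ell d}$ sequences $(U_1,\dots,U_d)$ have total size above $q\ell d$. Fix one. By (5), every matrix that produces this sequence for some generic pair is a sign pattern of the $\ell d$ polynomials $P_{U_i,j}$.

Since $\eta\le1$, we have $d\ge3M$ and hence $\ell d\ge D$. Also $\ell^2/2\le D\le2\ell^2$. Warren's theorem therefore bounds the number of patterns by $(8ed)^D\le(22d)^{2M\ell}$.

A Hamming ball of radius $p\ell d$ contains at most $2^{H(p)\ell d}$ matrices. A union bound over $J$ bounds the failure probability by
$$\sum_{\ell=1}^M\Big(N\,(22d)^{2M}\,2^{(H(p)+H(q)-1)d}\Big)^\ell\le\sum_{\ell\ge1}(22d)^{-M\ell}\le d^{-M}.\qquad\square$$

**Lemma B.2.** *On the event of Lemma B.1, for all $k\ge0$, all $|J|\le M$, all $p$-admissible $x_j$ and all real $c_j$,*
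$$\Big\|\theta^{\otimes k}-\sum_{j\in J}c_jx_j^{\otimes k}\Big\|^2\ge1-|J|\,q^k.\tag{6}$$

*Proof.* Deleting the coordinates outside $\operatorname{supp}\theta$ can only decrease the left side, so we assume $n=d$. The claim is clear if $J=\emptyset$ or $k=0$. Assume it holds in degree $k-1$, and let $\ell=|J|\ge1$.

For $\beta\in\mathbb R^J$, define
$$R(\beta)=\Big\|\theta^{\otimes(k-1)}-\sum_{j\in J}\beta_jc_jx_j^{\otimes(k-1)}\Big\|^2=1+\beta^\top A_0\beta-2u_0^\top\beta,$$
where $A_0$ is positive semidefinite. Put $\beta^i=\sqrt d\,(x_{ji})_{j\in J}$. Slicing along the last tensor index shows that the left side of (6) equals $\frac1d\sum_iR(\beta^i)$.

Let $\sigma^i_j=\operatorname{sign}x_{ji}$ if $x_{ji}\ne0$, and $\sigma^i_j=s_{ji}$ otherwise. Then $\beta^i\in O_{\sigma^i}$. By admissibility, $\sigma$ differs from the initial signs in at most $p\ell d$ entries, so it is not bad.

Fix $\epsilon>0$ and set $A=A_0+\epsilon I$. Choose $u$ with $\|u-u_0\|\le\epsilon$ such that $(A,u)$ is generic. For all $\beta$,
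$$R(\beta)-\epsilon\le1+Q(\beta)\le R(\beta)+\epsilon\big(\|\beta\|^2+2\|\beta\|\big).$$
Let $\hat\beta^i$ minimize $Q$ on $O_{\sigma^i}$. Since $Q(\hat\beta^i)\le Q(\beta^i)$,
$$R(\beta^i)+\epsilon(1+\|\beta^i\|)^2\ \ge\ R(\hat\beta^i)\ \ge\ 1-|U(\sigma^i)|\,q^{k-1}.$$
The last step is the induction hypothesis for the neurons in $U(\sigma^i)$. As $\sigma$ is not bad, the right side averages over $i$ to at least $1-\ell q^k$. The $\beta^i$ do not depend on $\epsilon$, so letting $\epsilon\to0$ proves (6). $\square$

**Proof of Theorem 2.2.** Neurons with $x_j=0$ are constant. Expand every other neuron as $\sum_kc_{jk}h_k(\langle\bar x_j,z\rangle)$, where $\bar x_j=x_j/\|x_j\|$. By (4), the squared error is at least
$$\sum_{k\ge1}\Big\|\phi_k\theta^{\otimes k}-\sum_jc_{jk}\bar x_j^{\otimes k}\Big\|^2.$$
Apply Lemma B.2 to each term with $\phi_k\ne0$. $\square$

### B.2 Upper bound

**Lemma B.3.** *For every polynomial $g$ of degree at most $K$, there is a random triple $(c,\varepsilon,b)\in\mathbb R\times\{\pm1\}\times[0,\infty)$ such that*
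$$\mathbb E\,c(\varepsilon t-b)_+=g(t)-g(0)\qquad\text{and}\qquad\|c(\varepsilon t-b)_+\|^2\le8K^2\|g\|^2\ \text{ almost surely.}$$

*Proof.* We may assume that $g$ is not constant. Taylor's formula reads
$$g(t)-g(0)=g'(0)\big(t_+-(-t)_+\big)+\sum_{\varepsilon=\pm1}\int_0^\infty g''(\varepsilon b)(\varepsilon t-b)_+\,db.$$
Write the right side as $\int(\varepsilon t-b)_+\,d\nu$ for a signed measure $\nu$. Put $\kappa(b)=\|(t-b)_+\|$, and let $\gamma$ be the Gaussian density. Then $\kappa(0)^2=1/2$ and
$$\int_0^\infty\frac{\kappa(b)^2}{\gamma(b)}\,db=\int_0^\infty\!\!\int_0^\infty r^2e^{-br-r^2/2}\,dr\,db=1.$$
By Cauchy–Schwarz,
$$T:=\int\kappa\,d|\nu|\le\sqrt2\,\big(|g'(0)|+\|g''\|\big)\le2\sqrt2\,K\|g\|.$$
The last step uses $h_k'=\sqrt k\,h_{k-1}$ and $|h_k(0)|\le1$. Draw $(\varepsilon,b)$ from $\kappa|\nu|/T$, and let $c=\pm T/\kappa(b)$ carry the sign of $\nu$. $\square$

**Proof of Theorem 2.3.** For $k\ge1$, put $W_k(v)=\|v\|^kh_k(\langle v,z\rangle/\|v\|)$ and $W_k(0)=0$. By (4), $\langle W_k(v),W_k(v')\rangle=\langle v,v'\rangle^k$. Let $v$ keep each entry of $\theta$ independently with probability $1/2$, and define
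$$Y_v=\sum_{k=1}^K\phi_k2^kW_k(v),\qquad y_K=\sum_{k=1}^K\phi_kW_k(\theta).$$

*Moments.* Let $X$ be an average of $d$ independent variables in $[0,a]$ with mean one. Jensen's inequality and Hoeffding's lemma give
$$1\le\mathbb EX^k\le\mathbb Ee^{k(X-1)}\le e^{a^2k^2/(8d)}.$$
We apply this to $2\langle v,\theta\rangle=2\|v\|^2$ with $a=2$, and to $4\langle v,v'\rangle$ with $a=4$, where $v'$ is an independent copy of $v$. Since $K^2\le d$,
$$\|\mathbb EY_v-y_K\|^2=\sum_{k=1}^K\phi_k^2\Big(\mathbb E(4\langle v,v'\rangle)^k-2\,\mathbb E(2\langle v,\theta\rangle)^k+1\Big)\le\frac{7K^2}{d}\|\phi\|^2,$$
$$\mathbb E\|Y_v\|^2=\sum_{k=1}^K\phi_k^2\,2^k\,\mathbb E(2\|v\|^2)^k\le2^{K+1}\|\phi\|^2.$$

*Construction.* For $j\le M$, draw an independent uniform sign $\varepsilon_j$. Let $v_j$ keep the entries of $\theta$ with $s_{ji}=\varepsilon_j$. Then $\varepsilon_jv_j\in O_{s_j}$. Moreover, $v_j$ has the law of $v$, and $v_j,\varepsilon_j,\rho_j$ are independent.

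If $Y_{v_j}=0$, set $\Phi_j=0$. Otherwise, $Y_{v_j}$ is a nonconstant polynomial in $t=\langle v_j,z\rangle/\|v_j\|$. Draw $(c,\varepsilon,b)$ for it from Lemma B.3 and set
$$\Phi_j=4c\,(\varepsilon t-b)_+\cdot\mathbf 1\{\varepsilon=\varepsilon_j,\ \operatorname{sign}c=\rho_j\}.$$
This neuron flips no sign. The indicator has probability $1/4$ given $(v_j,c,\varepsilon,b)$. Hence $\mathbb E\Phi_j$ equals $\mathbb EY_v$ up to a constant, and $\mathbb E\|\Phi_j\|^2\le64K^22^K\|\phi\|^2$.

Let $F=c_0+\frac1M\sum_j\Phi_j$, with $c_0$ chosen so that $\mathbb EF=\phi_0+\mathbb EY_v$. By independence,
$$\mathbb E\|F-\phi_0-y_K\|^2\le64K^2\|\phi\|^2\big(1/d+2^K/M\big).$$
Markov's inequality and $\|y-\phi_0-y_K\|^2=\tau(K)$ finish the proof. $\square$

### B.3 Asymptotics

**Proof of Theorem 2.4.** By assumption, $\eta\to0$.

a) Fix $q>1/2$ with $(1+\epsilon)\log_2(1/q)>1$. Theorem 2.2 eventually applies with $p=0$, and $Mq^k\to0$ uniformly over $k>(1+\epsilon)\log_2M$. This gives the lower bound.

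For the upper bound, apply Theorem 2.3 with $K=\lfloor(1-\epsilon)\log_2M\rfloor$ and $\delta=M^{-\epsilon/4}$. The square of its second term is $O(K^2M^{-3\epsilon/4})$. Now use $(a+b)^2\le(1+1/K)a^2+(1+K)b^2$.

b) Integrating by parts twice gives $\phi_k=\gamma(0)h_{k-2}(0)/\sqrt{k(k-1)}$ for $k\ge2$, which vanishes for odd $k$. Since $h_{2l}(0)^2=4^{-l}\binom{2l}{l}\sim(\pi l)^{-1/2}$,
$$\phi_k^2\sim\frac{k^{-5/2}}{\sqrt2\,\pi^{3/2}}\quad(k\text{ even}),\qquad\tau(K)\sim\frac{K^{-3/2}}{3\sqrt2\,\pi^{3/2}}.\tag{7}$$
Insert this into a) and let $\epsilon\to0$.

c) For $p<1/2$, fix $q\in(1/2,1)$ with $H(p)+H(q)<1$. Theorem 2.2 gives
$$\tfrac12\,\tau\big(\log(2M)/\log(1/q)\big)\le\mathcal E_M(p)\le\mathcal E_M(0),$$
and (7) together with b) yields the claim. For $p>1/2$, take the first neuron with $\rho_j=1$. With probability tending to one it exists, and $x_j=\theta$ is $p$-admissible for it by the law of large numbers. $\square$

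## C One neuron with sign flips

The Lyapunov function below adapts the time-dependent Bregman argument of Jacobs & Burkholz (2025). Inequality (9) follows Yehudai & Shamir (2020).

**Proof of Theorem 3.1.** For $x\ne0$ at angle $\omega$ to $\theta$, the gradient is (Tian, 2017)
$$\nabla f(x)=\frac x2-\frac1{2\pi}\Big((\pi-\omega)\,\theta+\sin\omega\,\frac{x}{\|x\|}\Big).$$
It is locally Lipschitz away from zero. Consider the maximal solution of (1) with $x_t\ne0$.

Take $i$ with $x_{0,i}\theta_i>0$, where by reflection we may assume $\theta_i>0$. While $x_i>0$, we have $\partial_if\le x_i/2$, and therefore
$$\dot x_i=-(m_i^2+w_i^2)\,\partial_if-4\alpha_tx_i\ge-\big(\tfrac12(m_i^2+w_i^2)+4\alpha_t\big)x_i.\tag{8}$$
So $x_i$ stays positive. Consequently $\cos\omega\ge-\sqrt{1-1/d}$, that is, $\psi:=\pi-\omega\ge\arcsin d^{-1/2}$.

The integrand of $\langle\nabla f(x),x-\theta\rangle$ is nonnegative for every input. Restrict it to the inputs on which both neurons are active, which form a wedge of angle $\psi$. Polar coordinates give
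$$\langle\nabla f(x),x-\theta\rangle\ge\mathbb E\big[\mathbf 1_{\rm wedge}\,\langle x-\theta,z\rangle^2\big]\ge\frac{\psi-\sin\psi}{2\pi}\|x-\theta\|^2\ge c_d\|x-\theta\|^2\tag{9}$$
for a constant $c_d>0$.

Define entrywise $a=m^2-w^2$ and $\mu=\log\frac{m+w}{m-w}$. By (1), $a_t=a_0\exp(-4\int_0^t\alpha_r\,dr)$ is bounded away from zero, and $\dot\mu=-2\nabla f(x)$. Consider
$$\Lambda=\tfrac12\big(\|m\|^2+\|w\|^2\big)-\langle\theta,\mu\rangle=\sum_l\Big(\frac{a_l}2\cosh\mu_l-\theta_l\mu_l\Big).$$
By (9),
$$\dot\Lambda=-2\langle\nabla f(x),x-\theta\rangle-2\alpha_t\big(\|m\|^2+\|w\|^2\big)\le-2c_d\|x-\theta\|^2.$$

The function $\Lambda$ is bounded below and coercive in $\mu$, uniformly in time. Hence $\mu$, $m$ and $w$ are bounded. By (8), $x$ cannot approach zero in finite time, so the solution is global. Finally, $\int_0^\infty\|x_t-\theta\|^2\,dt<\infty$ and $\dot x$ is bounded, which implies $x_t\to\theta$. $\square$
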